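\documentclass[notitlepage,11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\la}{\lambda}
\newcommand{\sig}{\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\del}{\delta}
\newcommand{\gam}{\gamma}
\newcommand{\be}{\mathbf{e}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\To}{\Rightarrow}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1:}}

\begin{document}

\title{The set of all limits of serve-the-longest-queue with equal buffers, and the cost of reaching them}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a multiclass queue with $n$ exponential servers and equal buffers, operating under serve-the-longest-queue in the Halfin-Whitt regime, where the first and second order data are known not to determine the scaling limit. For independent arrival streams obeying a functional central limit theorem, we identify all possible limits on a finite time interval. They are the reflected processes whose direction of reflection is an arbitrary measurable function of time, of the entire limiting arrival noise, and of an independent random variable. For streams that admit a strong Brownian approximation, such as Poisson streams, we also find exponents $\gam_i\in[0,1/2)$, determined by the first and second order data, with the following property. Moving the arrival times of each class $i$ by a {\it total} of $n^{-\gam_i-\eps}$ leaves the limits unchanged, whereas a total of $n^{-\gam_i+\eps}$ suffices to produce any of them.
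\end{abstract}

\section{Introduction}\label{sec1}

We consider the serve-the-longest-queue (SLQ) policy for a multiclass queue with exponential servers and finite buffers, in the Halfin-Whitt regime. In the limit, the vector of customer counts is reflected on the boundary of a half-space, in a direction that records how the losses are shared among the classes. If one buffer is the smallest at the diffusion scale, its class takes all the losses \cite{AS1}. For equal buffers, Atar and Saha \cite{AS2} showed that the first and second order data do not determine the direction. They constructed, for two classes, deterministic arrival patterns that produce either coordinate direction. Our goal is to answer two questions raised by this example. Which limits can occur? And how much must given arrival streams be altered in order to pass from one limit to another?

Theorem \ref{th1} answers the first question for independent streams that satisfy a functional central limit theorem. The direction can be any measurable function of time, of the limiting arrival noise (past and future), and of an independent random variable, and there are no other limits. In particular, it can depend jointly on the noises of all classes, although no stream observes another, but it cannot be a nontrivial function of the state.

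Theorem \ref{th2} answers the second question under a strong approximation assumption, which holds for renewal arrivals with finite moments of all orders. The cost of an alteration is the sum, over all customers of a class, of the amounts by which their arrival times are moved. The critical cost for class $i$ is $n^{-\gam_i+o(1)}$, where $\gam_i$ {\it is} determined by the first and second order data. For Poisson arrivals $\gam_i>0$. Thus any possible limit can be produced by displacements whose sum, over order $n$ customers, tends to zero. We do not address Problem 1 of \cite{AS2}, on whether the unaltered renewal model converges, and our results do not depend on its answer.

The use of batches to steer losses comes from \cite{AS2}. The proof that there are no other limits adapts the idea behind Motoo's theorem on additive functionals \cite{Sha}. The exponents are positive because a stream carries information about the times at which the buffers are full. A related singularity, that of the conditional law of a Brownian hitting time given part of the noise, was found by Krylov \cite{Kry} and by Benjamini and Shamov \cite{BS}; see also \cite{MM} for quenched persistence exponents. The covering estimate we need (Lemma \ref{lem4}) is proved here by the standard hypothesis testing argument behind Stein's lemma.

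In Section \ref{sec2} we state the characterization and prove that every limit has the asserted form. In Section \ref{sec3} we treat alterations of the arrivals, and obtain the converse as a consequence.

\medskip

The following notation is used. The standard basis of $\R^N$ is $\{\be_i\}$, $1=\sum_i\be_i$, and $\mathbb S$ is the convex hull of $\{\be_i\}$. The norm $\|\cdot\|$ is the $\ell_1$ norm, $\|f\|_T=\sup_{t\le T}\|f(t)\|$, and $\iota(t)=t$. Increments are written $f(s,t]=f(t)-f(s)$ and $f[s,t]=f(t)-f(s-)$, and $f(\Delta)$ is the increment over an interval $\Delta$. An $(m,\Sigma)$-BM is a Brownian motion from zero with drift $m$ and covariance $\Sigma$. The symbol $\To$ denotes weak convergence in the $J_1$ topology, `w.h.p.' means with probability tending to one, and $O_P$, $o_P$ denote orders in probability. The positive constants $C,c_0$ do not depend on $n$ and may change from line to line.

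\section{A characterization of the limits}\label{sec2}

Fix $T<\infty$ and $N\ge2$. The $n$th system has $n$ servers and $N$ buffers, each of size $\beta^n=\lfloor\beta n^{1/2}\rfloor$, $\beta>0$. An arriving customer enters service if a server is idle, otherwise joins the buffer of its class if there is room, and otherwise is lost. Simultaneous arrivals are handled one at a time, in a fixed order. A server that becomes free takes a customer from a longest nonempty queue. Ties are resolved by i.i.d.\ uniform orderings of the classes, one for each departure. Class-$i$ service times are exponential with rate $\mu^n_i=\mu_i+n^{-1/2}\hat\mu_i+o(n^{-1/2})$, $\mu_i>0$.

Fix $\la_i>0$, $\hat\la_i\in\R$ and $\sig_i\ge0$, such that $\rho_i=\la_i/\mu_i$ sum to one. Let $A$ have independent components, with $A_i$ a $(\hat\la_i,\la_i\sig_i^2)$-BM. A sequence of arrival counting processes $E^n=(E^n_i)$ on $[0,T]$, with $E^n(0)=0$, is called {\it admissible} if the $E^n_i$ are independent of one another and of the remaining primitives, and
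\[
\hat E^n:=n^{-1/2}(E^n-n\la\iota)\To A.
\]
Let $Q^n_i$, $\Psi^n_i$ and $X^n_i=Q^n_i+\Psi^n_i$ count the class-$i$ customers in the buffer, in service and in the system. Let $D^n_i$ and $R^n_i$ count departures and losses, so that $X^n=X^n(0)+E^n-D^n-R^n$. Set
\[
\hat X^n=n^{-1/2}(X^n-n\rho),\qquad \hat D^n=n^{-1/2}(D^n-n\la\iota),\qquad \hat R^n=n^{-1/2}R^n.
\]
As in \cite{AS2}, we assume $Q^n(0)=0$ and $\hat X^n(0)\To X_0$.

A {\it direction field} is a Borel map $p:[0,T]\times C([0,T];\R^N)\times[0,1]\to\mathbb S$. Let $U$ be uniform on $[0,1]$, with $X_0,A,U$ independent, and let $b_i(x)=-\hat\mu_i\rho_i-\mu_i(x_i-N^{-1}(1\cdot x)^+)$. Consider the equation
\begin{equation}\label{sde}
\begin{split}
&X(t)=X_0+A(t)-B(t)+\int_0^tb(X(s))ds-R(t),\qquad R(t)=\int_0^tp(s,A,U)\,dL(s),\\
&1\cdot X\le N\beta,\qquad \int_0^T1_{\{1\cdot X<N\beta\}}dL=0.
\end{split}
\end{equation}
Here $B$ is a $(0,{\rm diag}(\la_i))$-BM with respect to a filtration $(\calF_t)$ for which $(X_0,A,U)$ is $\calF_0$-measurable. The processes $X$ and $L$ are continuous and adapted, and $L$ is nondecreasing with $L(0)=0$.

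When $b$ is removed, \eqref{sde} has the explicit solution
\begin{equation}\label{free}
L(t)=\sup_{s\le t}\big(1\cdot(X_0+A(s)-B(s))-N\beta\big)^+,\qquad X=X_0+A-B-\int_0^\cdot p\,dL.
\end{equation}
Given $\calF_0$, this $X$ is a nonanticipating functional of $B$ of linear growth. Hence the stochastic exponential at time $T$,
\begin{equation}\label{gir}
\Lambda=\mathcal E\Big(-\sum_i\la_i^{-1}\int_0^\cdot b_i(X)dB_i\Big)(T),
\end{equation}
has mean one given $\calF_0$ \cite[Corollary 3.5.16]{KS}. Weighting \eqref{free} by $\Lambda$ gives a weak solution of \eqref{sde}. It is unique in law, by the localized Girsanov argument of \cite[Proposition 5.3.10]{KS}. We denote the law of $(A,X,R)$ under this solution by $\Pi_p$.

\begin{theorem}\label{th1}
(i) For every admissible sequence, $(\hat E^n,\hat X^n,\hat R^n)$ is tight, and every subsequential limit law is $\Pi_p$ for some direction field $p$.

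(ii) For every direction field $p$ there is an admissible sequence such that $(\hat E^n,\hat X^n,\hat R^n)$ converges in law to $\Pi_p$.

(iii) If all $\sig_i=0$, then (i) and (ii) remain true when arrivals are required to be deterministic and fields are required to depend on time only.
\end{theorem}

The examples of \cite{AS2} are the fields $p\equiv\be_1$ and $p\equiv\be_2$, with $N=2$ and $\sig=0$. The limiting queue lengths all equal $N^{-1}(1\cdot X)^+$. When all $\mu_i$ are equal, $1\cdot X$ solves an autonomous equation, so that $p$ then affects only the class composition of $X$ and $R$. The next statement shows that the set of limits excludes some familiar processes and includes some unfamiliar ones.

\begin{corollary}
(i) If a subsequential limit satisfies $R=\int_0^\cdot q(X)dL$ for a Borel function $q$, then $q$ is constant Lebesgue-a.e.\ on the hyperplane $\{1\cdot x=N\beta\}$.

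(ii) If some $\sig_i>0$, there is a limit for which $(X,R)$ is not a semimartingale in its own filtration.
\end{corollary}

\pf{Proof} (i) Since $\Lambda>0$, we may work with \eqref{free}. There $L$ and $R$ are functions of $(X_0,A,U,1\cdot B)$. Given these, $X(t)$, $t>0$, is a nondegenerate Gaussian vector in a hyperplane $\{1\cdot x={\rm const}\}$. Since $q(X(t))=p(t,A,U)$ for $dL$-a.e.\ $t$, and $\PP(L(T)>0)>0$, the claim follows from Fubini's theorem.

(ii) Let $p$ be a Borel injective function of $A$ alone. On the event $\{L(T/2)>0\}$, the whole path $A$ is determined by $(X,R)$ up to time $T/2$. On this event and after this time, the increments of $B$ are therefore adapted to the filtration of $(X,R)$, and form a martingale in it. If $X$ were a semimartingale in that filtration, so would be the increments of $A$. But these are known in advance and have infinite variation. \qed

We prepare for the proofs by removing the dependence of the departure rates on the state. In the {\it reference model}, with probability measure $\PP^0$, the $D^n_i$ are independent Poisson processes of rates $n\la_i$, independent of the arrivals, the initial state and the orderings. The rules are otherwise unchanged, and $\Psi^n_i$ is allowed to be negative. A.s., no departure coincides with another event. Let $I^n=n-1\cdot\Psi^n$ be the number of idle servers, and define
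\[
H^n_i=\beta^n-Q^n_i+I^n/N,\qquad F^n_i=H^n_i-N^{-1}1\cdot H^n=N^{-1}1\cdot Q^n-Q^n_i.
\]
The vector $H^n$ determines $(Q^n,I^n)$. Its evolution, and that of $R^n$, do not otherwise involve $\Psi^n$. A class-$i$ loss at time $t$ implies $H^n_i(t)=0$, and
\begin{equation}\label{bal}
1\cdot H^n=1\cdot(H^n(0)+D^n-E^n+R^n).
\end{equation}
We write $\hat H^n=n^{-1/2}H^n$, and often suppress the index $n$.

\begin{lemma}\label{lem1}
(i) If two systems have the same arrivals, departure times and orderings on $(s,t]$, then
\[
\|H(t)-H'(t)\|+\|R(s,t]-R'(s,t]\|\le\|H(s)-H'(s)\|.
\]
Moreover, $H(s)\ge H'(s)$ implies $H(t)\ge H'(t)$, componentwise.

(ii) If the queue lengths are equal at time zero, then for every $j$,
\begin{equation}\label{ssc}
F_j(t)\le1+\sup_{s\le t}\big\{N^{-1}1\cdot E[s,t]-N^{-1}1\cdot D(s,t]-E_j(s,t]\big\}.
\end{equation}
\end{lemma}

\pf{Proof} (i) It suffices to consider one event. Suppose $I=I'=0$. An arrival leaves the distance unchanged, unless it is lost in exactly one system, in which case the distance drops by one. If $Q,Q'\ne0$, a departure serves classes $j$ and $j'$, say. The distance can increase only if $j\ne j'$, $Q_j\le Q'_j$ and $Q'_{j'}\le Q_{j'}$. But then $Q_j\le Q'_j\le Q'_{j'}\le Q_{j'}\le Q_j$. So both classes are longest in both systems, and the common ordering forces $j=j'$.

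In the remaining cases, after relabeling, $Q=0$, $I\ge I'$, and $I>0$ if the event is an arrival. Then $H\ge H'$ both before and after the event, and the first system has no loss. The inequality follows from \eqref{bal}.

Finally, if $H(s)\ge H'(s)$, the inequality and \eqref{bal} give $\|H(t)-H'(t)\|\le1\cdot(H(t)-H'(t))$, that is, $H(t)\ge H'(t)$.

(ii) When $F_j>0$, all servers are busy and queue $j$ is neither full nor longest. An event occurring in such a state changes $F_j$ by no more than it changes $N^{-1}1\cdot(E-D)-E_j$. If $F_j(t)>0$, let $s$ be the time of the last event before which $F_j\le0$. Then $F_j(s)\le1+N^{-1}1\cdot E[s,s]$, and \eqref{ssc} follows. \qed

By the Koml\'os-Major-Tusn\'ady approximation \cite[Corollary 7.5.5]{EK}, we may couple $D^n$ with a copy $B^n$ of $B$ so that $\|\hat D^n-B^n\|_T=O_P(n^{-1/2}\log n)$. Given a copy $A^n$ of $A$, independent of $(X^n(0),D^n,B^n)$, set
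\[
Z^n=1\cdot(A^n-B^n),\quad L^n(t)=\sup_{s\le t}(Z^n(s)-1\cdot\hat H^n(0))^+,\quad Y^n=1\cdot\hat H^n(0)-Z^n+L^n.
\]

\begin{lemma}\label{lem2}
Let $x_n\ge n^{-1/2+\del}$ for some $\del>0$, and suppose $\|\hat E^n-A^n\|_T\le x_n$ w.h.p. Then, w.h.p.\ under $\PP^0$,
\[
\|\hat H^n-N^{-1}Y^n1\|_T+\|1\cdot\hat R^n-L^n\|_T\le Cx_n.
\]
\end{lemma}

\pf{Proof} By L\'evy's modulus of continuity, for any $c_0>0$, w.h.p.\ the increments of $(A^n,B^n)$ over all $(s,t]$ are bounded by $x_n+c_0n^{1/2}(t-s)$. The expression in braces in \eqref{ssc} has the drift term $-n\la_j(t-s)$. Taking $c_0$ small gives $\max_jF_j\le Cn^{1/2}x_n$. Since $\sum_jF_j=0$, the same bound holds for $|F_j|$. Thus $1\cdot\hat H^n\le Cx_n$ at every loss time.

Let $M$ be the running maximum of $(1\cdot(\hat E^n-\hat D^n-\hat H^n(0)))^+$. By \eqref{bal} and $H\ge0$, we have $1\cdot\hat R^n\ge M$. Using \eqref{bal} at the last loss time gives $1\cdot\hat R^n\le M+Cx_n$. Since $\|M-L^n\|_T\le Cx_n$, the result follows. \qed

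By Skorohod's representation, Lemma \ref{lem2} applies to every admissible sequence, with some $x_n\to0$.

\begin{lemma}\label{lem3}
Suppose that under $\PP^0$, along a subsequence,
\begin{equation}\label{ref}
(\hat X^n(0),\hat E^n,\hat D^n,\hat R^n)\To\Big(X_0,A,B,\int_0^\cdot p(s,A,U)dL(s)\Big),
\end{equation}
where $X_0,A,U,B$ are independent and $L$ is given by \eqref{free}. Then in the original model $(\hat E^n,\hat X^n,\hat R^n)$ converges in law to $\Pi_p$ along that subsequence.
\end{lemma}

\pf{Proof} Include the arrivals, the initial state and the orderings in the initial $\sig$-field. The original model is obtained from $\PP^0$ by changing the intensity of $D^n_i$ to $\nu^n_i=\mu^n_i((\Psi^n_i\vee0)\wedge n)$. The density is
\[
\Lambda^n=\mathcal E\Big(\sum_i\int_0^\cdot u^n_i(s-)d\hat D^n_i(s)\Big)(T),\qquad u^n_i=n^{1/2}\Big(\frac{\nu^n_i}{n\la_i}-1\Big).
\]
By Lemma \ref{lem2}, $n^{-1/2}Q^n_i-N^{-1}(1\cdot\hat X^n)^+\to0$ uniformly in probability. Hence so does $u^n_i+\la_i^{-1}b_i(\hat X^n)$. By \cite[Theorem 2.2]{KP}, the stochastic integrals and their quadratic variations converge jointly with \eqref{ref}. Their jumps are $O_P(n^{-1/2})$, so $\Lambda^n$ converges jointly to $\Lambda$ of \eqref{gir}. All these densities have mean one. They are therefore uniformly integrable, and the weighted laws converge. \qed

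\pf{Proof of Theorem \ref{th1}(i)} We work under $\PP^0$, and show that every subsequence has a further subsequence satisfying \eqref{ref}.

{\it Step 1: The losses form an additive functional of $Y$.} Let $t_{l,k}=kT2^{-l}$ and $\Delta_{l,k}=(t_{l,k},t_{l,k+1}]$. Let $g^n_{l,k,i}(y)$ be the conditional expectation, given $E^n$, of $1\wedge\hat R^n_i(\Delta_{l,k})$ for a system started at time $t_{l,k}$ from $\hat H=y$. By Lemma \ref{lem1}(i) it is $1$-Lipschitz in $y$. Extend it to a $1$-Lipschitz map $\R^N\to[0,1]$ by the usual infimum formula. Such maps form a compact set under locally uniform convergence. Thus $\xi^n=(\hat E^n,(g^n_{l,k,i})_{l,k,i})$, which is a function of $E^n$, is tight.

The components of $\hat R^n$ are nondecreasing, and their sum is approximated by $L^n$. So Lemma \ref{lem2} gives a subsequence along which
\[
(\xi^n,\hat X^n(0),\hat D^n,\hat H^n,\hat R^n)\To(\xi,X_0,B,N^{-1}Y1,R),\qquad\xi=(A,(g_{l,k,i})).
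\]
Here $\xi,X_0,B$ are independent, $R$ is continuous with nondecreasing components, $1\cdot R=L$ is as in \eqref{free}, and $Y=N\beta-1\cdot(X_0+A-B)+L$.

Fix $i$ and write $G_{l,k}(y)=g_{l,k,i}(N^{-1}y1)$. Passing to the limit against bounded continuous test functions gives
\[
\EE^0\big[1\wedge R_i(\Delta_{l,k})\,\big|\,\xi,\,X_0,\,(B(s),R(s))_{s\le t_{l,k}}\big]=G_{l,k}(Y(t_{l,k})).
\]
The variables $1\wedge R_i(\Delta_{l,k})-G_{l,k}(Y(t_{l,k}))$ are thus martingale differences in $k$. The sum of their variances is at most $\EE^0[L(T)(1\wedge\max_kL(\Delta_{l,k}))]$. This tends to zero as $l\to\infty$, because $L$ is continuous and $L(T)$ is integrable. By Doob's inequality there is a deterministic subsequence of values of $l$ along which, a.s.,
\begin{equation}\label{af}
R_i(s,t]=\lim_l\sum_{k:\,s\le t_{l,k}<t}G_{l,k}(Y(t_{l,k}))\qquad\text{for all } s<t.
\end{equation}

{\it Step 2: Its density does not involve $B$ or $X_0$.} Given $s<T$, a value of $\xi$ and a continuous real path $w$ with $w(0)=0$, let $(y,\ell)$ solve the Skorohod problem on $[0,\infty)$ started from $0$ at time $s$, with input $t\mapsto w(t-s)-1\cdot A(s,t]$. With $q$ ranging over the integers, $l$ over the above subsequence, and a ratio with zero denominator read as zero, define
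\[
\Phi_i(s,\xi,w)=1\wedge\limsup_{q\to\infty}\frac{1}{\ell(s+1/q)}\limsup_l\sum_{k:\,s\le t_{l,k}<s+1/q}G_{l,k}(y(t_{l,k})).
\]
This function is Borel, and depends on $w$ only through its germ at $0$. Let $w$ have the law of $1\cdot B$. By Blumenthal's law, for each $(s,\xi)$, $\Phi_i(s,\xi,w)$ is a.s.\ equal to its mean $p_i(s,\xi)$, which is Borel in $(s,\xi)$.

For $v\ge0$ let $\tau_v=\inf\{t:L(t)>v\}$. On $\{\tau_v<T\}$ we have $Y(\tau_v)=0$. The increments of $B$ after $\tau_v$ form a BM independent of $(\tau_v,\xi)$. By \eqref{af}, a.s.\ on this event,
\[
\limsup_{q\to\infty}\frac{R_i(\tau_v,\tau_v+1/q]}{L(\tau_v,\tau_v+1/q]}=p_i(\tau_v,\xi).
\]
Since $0\le dR_i\le dL$, we can write $R_i=\varphi_i\circ L$ with $\varphi_i$ Lipschitz. The left side above equals $\varphi_i'(v)$ whenever this derivative exists. By Fubini's theorem, a.s.,
\[
R_i(t)=\int_0^{L(t)}p_i(\tau_v,\xi)dv=\int_0^tp_i(s,\xi)dL(s),\qquad t\le T.
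\]
As $1\cdot R=L$, we may redefine $p$ to be $\be_1$ wherever it is not in $\mathbb S$. Finally, $(A,\xi)$ has the law of $(A,\psi(A,U))$ for some Borel $\psi$. This gives \eqref{ref}, and Lemma \ref{lem3} completes the proof.

If the arrivals are deterministic, then so is $\xi$, and $p$ depends on time only. This proves the corresponding half of part (iii). \qed

\section{A critical exponent for altering the arrivals}\label{sec3}

We now fix an admissible sequence and assume that, class by class, $E^n_i$ can be coupled with a copy $A^n_i$ of $A_i$ so that
\begin{equation}\label{sa}
\|\hat E^n_i-A^n_i\|_T=o_P(n^{-1/2+\del})\qquad\text{for every }\del>0.
\end{equation}
By \cite{CHS}, this holds if $E^n_i(t)=E_i((n\la_i+n^{1/2}\hat\la_i)t)$, where $E_i$ is a renewal process whose interarrival times have mean $1$, variance $\sig_i^2$ and finite moments of all orders. Poisson and evenly spaced arrivals are included.

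A {\it rescheduling} replaces each $E^n_i$ by a counting process $\tilde E^n_i$ with the same values at times $0$ and $T$. It is required that $\tilde E^n_i$ be a function of $E^n_i$ and of a random variable private to class $i$, so that the streams remain independent. The {\it cost} for class $i$ is
\[
M^n_i=\int_0^T|\tilde E^n_i(t)-E^n_i(t)|dt.
\]
It equals the sum over $j$ of the distance between the $j$th arrival times of the two processes.

Let $V$ be a three-dimensional Bessel process from $0$, and $W'$ an independent standard BM. For $r\in[0,1)$ let $O=r^{1/2}V+(1-r)^{1/2}W'$, and define
\begin{equation}\label{gam}
\gam(r)=\frac r2\,\EE\Big[\EE\big[V(1)^{-1}\,\big|\,O(s),\,s\le1\big]^2\Big],\qquad
\gam_i=\gam(r_i),\qquad r_i=\frac{\la_i\sig_i^2}{\sum_j\la_j(1+\sig_j^2)}.
\end{equation}
Since $\EE V(1)^{-1}=(2/\pi)^{1/2}$ and $\EE V(1)^{-2}=1$, Jensen's inequality gives $r/\pi\le\gam(r)\le r/2$.

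\begin{theorem}\label{th2}
Assume \eqref{sa}, and let $\eps>0$.

(i) A rescheduling with $M^n_i\le n^{-\gam_i-\eps}$ w.h.p., for every $i$, is admissible. The Prohorov distance between the laws of $(\hat E^n,\hat X^n,\hat R^n)$ in the original and the rescheduled systems tends to zero.

(ii) For every direction field $p$ there is an admissible rescheduling with $M^n_i\le n^{-\gam_i+\eps}$ for every $i$, under which $(\hat E^n,\hat X^n,\hat R^n)$ converges in law to $\Pi_p$. It moves at most $n^{1-\gam_i+\eps}$ class-$i$ customers, each by at most $n^{-1+\eps}$.

(iii) For every $i$, convergence to $\Pi_{\be_i}$ can be achieved by an admissible rescheduling of class $i$ alone, with $M^n_i\le n^{-\gam_i+\eps}$.
\end{theorem}

By part (iii), the exponent $\gam_i$ in part (i) cannot be lowered for any single class $i$, unless the original system already converges to $\Pi_{\be_i}$. For evenly spaced arrivals all exponents are zero. For Poisson arrivals with equal rates they have a common value in $[\frac1{2\pi N},\frac1{4N}]$.

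From here on we work under $\PP^0$. Divide $(0,T]$ into {\it blocks} $\Delta_k=(kh,(k+1)h]$ of length $h=h_n\to0$. The family of {\it boundary blocks} is
\[
\calB=\{k:\inf\nolimits_{\Delta_k}Y^n\le h^{1/2}\}.
\]
A random family $\calK$ of blocks is {\it negligible} if $|\calK\cap\calB|=o_P(h^{-1/2})$. The next lemma determines how many blocks a class must select, using only its own noise, in order to catch the boundary blocks.

\begin{lemma}\label{lem4}
(i) We have $|\calB|=O_P(h^{-1/2})$, and $\#\{k:Y^n(kh)\le y_nh^{1/2}\}=O_P(y_nh^{-1/2})$ for any $y_n\ge1$. If $\calK$ is negligible, then $\sum_{k\in\calK}L^n(\Delta_k)=o_P(1)$.

(ii) If $(\calK,A^n_i)$ is independent of $(B^n,(A^n_j)_{j\ne i})$, and $|\calK|\le Ch^{-1+\gam_i+\eps}$ w.h.p.\ for some $\eps>0$, then $\calK$ is negligible.

(iii) For every $\eps>0$ there is a family $\calK_i$, determined by $A^n_i$, whose complement is negligible and for which $\EE^0|\calK_i|\le Ch^{-1+\gam_i-\eps}$.
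\end{lemma}

\pf{Proof} Write $r=r_i$ and $\gam=\gam_i$.

{\it Step 1: A likelihood ratio.} Let $\QQ$ be the law of $O'=O(1+\cdot)-O(1)$, and let
\[
\alpha_t=\EE[V(1+t)^{-1}\,|\,O'(s),\,s\le t].
\]
The process $V$ has drift $1/V$, and $\EE\alpha_t^2\le(1+t)^{-1}$. By the innovation theorem and the likelihood formula \cite[Chapter 7]{LS}, on $[0,k]$ the law $\QQ$ has a density $\Gamma_k$ with respect to Wiener measure, and
\[
\log\Gamma_k(O')=r^{1/2}\int_0^k\alpha_td\bar W_t+\frac r2\int_0^k\alpha_t^2dt,
\]
where $\bar W$ is a standard BM. The first term has variance at most $\log(1+k)$.

For the second, let $\bar\alpha_u=\EE[V(u)^{-1}|O(s),s\le u]$, and let $\mathcal O_v=\sig(O(s)-O(v):v\le s\le1)$. By scaling, $u^{1/2}(\alpha_{u-1},\bar\alpha_u)$ has the law of the pair of conditional expectations of $V(1)^{-1}$ given $\mathcal O_{1/u}$ and given $\mathcal O_0$. Martingale convergence gives $u\,\EE(\alpha_{u-1}-\bar\alpha_u)^2\to0$ as $u\to\infty$. Moreover, $t\mapsto e^{t/2}\bar\alpha_{e^t}$ is stationary and ergodic, because Brownian scaling is ergodic. Hence $(\log k)^{-1}\int_0^k\alpha_t^2dt\to\EE\bar\alpha_1^2$ in $L^1$, and
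\begin{equation}\label{lln}
\log\Gamma_k/\log k\to\gam\qquad\text{in $\QQ$-probability}.
\end{equation}

{\it Step 2: A bound for paths that stay above a level.} Let $Z$ be a standard BM independent of $W'$, and $W=r^{1/2}Z+(1-r)^{1/2}W'$. Let $x\ge1$, and let $\phi$ be a $[0,1]$-valued function of paths on $[0,k]$. The Bessel process is the $h$-transform of BM killed at zero. Therefore
\begin{equation}\label{key}
\begin{split}
\EE\big[\phi(W);\min_{[0,k]}Z\ge-x\big]&\le\int_x^{x+1}\EE\big[\phi(W);\min_{[0,k]}Z>-y\big]dy\\
&=\int_x^{x+1}y\,\EE\Big[\frac{\phi(O')}{V(1+k)}\,\Big|\,V(1)=y\Big]dy
\le C_x(1+k)^{-1/2}\Big(\int\phi\,d\QQ\Big)^{1/2}.
\end{split}
\end{equation}
The last step uses that the density of $V(1)$ is bounded below on $[x,x+1]$, and the Cauchy-Schwarz inequality.

{\it Step 3: Time reversal.} The assertions about $Y^n$ and $L^n$ hold in probability. They are unaffected by a Cameron-Martin shift of $B^n$, so we may assume that $Z^n$ has no drift. Its variance parameter is $v=\sum_j\la_j(1+\sig_j^2)$. Let $W^n$ be $A^n_i$, centered and normalized to be a standard BM. If $\sig_i=0$, let $W^n$ be a standard BM independent of everything else. For $u\in[0,k]$ put
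\[
Z_k(u)=(vh)^{-1/2}Z^n(kh-uh,kh],\qquad W_k(u)=h^{-1/2}W^n(kh-uh,kh].
\]
This pair has the law of $(Z,W)$ in Step 2. Let $\Omega_{k,x}=\{\min_{[0,k]}Z_k\ge-x\}$. Since $Y^n(t)\ge\max_{s\le t}Z^n(s)-Z^n(t)$,
\[
\{Y^n(kh)\le x(vh)^{1/2}\}\subset\Omega_{k,x},\qquad\PP^0(\Omega_{k,x})\le C(1+x)(1+k)^{-1/2}.
\]
Define $\zeta_k$ by $\zeta_k(vh)^{1/2}=h^{1/2}+\sup_{t\in\Delta_k}|Z^n(kh,t]|$. It is independent of $Z_k$, and has a fixed law with all moments finite. Also $\{k\in\calB\}\subset\Omega_{k,\zeta_k}$ and $L^n(\Delta_k)\le\zeta_k(vh)^{1/2}1_{\{k\in\calB\}}$. Summing over $k$ gives the two counts in (i), as well as
\[
\EE^0\sum_kL^n(\Delta_k)^2\le Ch^{1/2},\qquad\EE^0\#\{k\in\calB:\zeta_k>x\}\le Ch^{-1/2}\EE^0[1+\zeta_0;\zeta_0>x].
\]
The first bound and the Cauchy-Schwarz inequality complete the proof of (i). By the second, $\calK$ is negligible provided that
\begin{equation}\label{crit}
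\sum_k\PP^0(\{k\in\calK\}\cap\Omega_{k,x})=o(h^{-1/2})\qquad\text{for each }x\ge1.
\end{equation}

{\it Step 4: Parts (ii) and (iii).} For (ii), replace $\calK$ by the empty family when the bound on its size fails. Let $\phi_k(W_k)=\PP^0(k\in\calK\,|\,W_k)$. By the independence assumption, the $k$th term of \eqref{crit} equals $\EE^0[\phi_k(W_k);\Omega_{k,x}]$. Moreover,
\[
\int\phi_kd\QQ\le\QQ(\Gamma_k>k^{\gam+\eps/2})+k^{\gam+\eps/2}\,\PP^0(k\in\calK).
\]
By \eqref{lln}, \eqref{key} and the Cauchy-Schwarz inequality, the sum in \eqref{crit} is at most
\[
o(h^{-1/2})+C\big(h^{-\gam-\eps/2}\log(1/h)\,\EE^0|\calK|\big)^{1/2}=o(h^{-1/2}).
\]

For (iii), take all blocks if $\sig_i=0$. Otherwise let $\calK_i=\{k\ge1:\Gamma_k(W_k)\ge k^{\gam-\eps}\}$. Markov's inequality gives $\PP^0(k\in\calK_i)\le k^{-\gam+\eps}$, and hence the bound on the size. The complement satisfies \eqref{crit}, by \eqref{key} and \eqref{lln}. \qed

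Suppose that Lemma \ref{lem2} applies to a system with $x_n=o(h^{1/2})$. Then, w.h.p., losses occur only in boundary blocks, and all servers are busy throughout these blocks. In addition, the total scaled loss in any interval is within $Cx_n$ of the increment of $L^n$. Together with Lemma \ref{lem4}(i), this yields the following principle.

\medskip\noindent
(P) {\it The scaled losses in a negligible family, and the largest scaled loss in a single block, are $o_P(1)$. Errors of size $Cx_n$ in each boundary block add up to $o_P(1)$.}

\pf{Proof of Theorem \ref{th2}(i)} We may assume $\eps<1/2$, and that the triples $(E_i,\tilde E_i,A^n_i)$ are independent over $i$. Put $\del=\eps/5$ and $d_i=|\tilde E_i-E_i|$. The deterministic estimates below hold w.h.p.

By \eqref{sa}, $E_i[s,t]\le Cn(t-s)+n^{\del/2}$ for all $s\le t$. As $\tilde E_i$ is nondecreasing, it follows that
\begin{equation}\label{bump}
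d_i(s)\ge x\ge n^\del/2\quad\text{implies}\quad d_i\ge x/2\ \text{ on an interval of length $c_0x/n$ with endpoint $s$}.
\end{equation}
The interval lies to the right of $s$ if $\tilde E_i(s)>E_i(s)$, and to the left otherwise. It is contained in $[0,T]$ because $d_i(0)=d_i(T)=0$. The bound on the cost now gives $\|d_i\|_T\le Cn^{(1-\eps)/2}$. In particular the rescheduling is admissible.

We pass from $E$ to $\tilde E$ one scale at a time. Let $J$ be the least integer with $J\del>(1-\eps)/2$. Set $E^{(0)}=E$ and
\[
E^{(j)}_i=\big(\tilde E_i\vee(E_i-\lfloor n^{j\del}\rfloor)\big)\wedge\big(E_i+\lfloor n^{j\del}\rfloor\big),\qquad1\le j\le J.
\]
These are counting processes, and $E^{(J)}=\tilde E$. Run the corresponding systems with the same initial state, departures and orderings, and denote their scaled losses by $\hat R^{(j)}$. We claim that $\|\hat R^{(j)}-\hat R^{(j-1)}\|_T=o_P(1)$ for each $j$.

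Use blocks of length $h\sim n^{-1+(2j+1)\del}$, which tends to zero since $(2J+1)\del\le1-2\del$. Lemma \ref{lem2} applies to both systems with $x_n=Cn^{-1/2+j\del}=o(h^{1/2})$. Their scaled states are thus within $Cx_n$ of each other at all times.

Let $j\ge2$. Mark a block for class $i$ if $d_i>n^{(j-1)\del}$ somewhere on its closure. By \eqref{bump}, such a block and its two neighbors carry a cost of at least $c_0n^{2(j-1)\del-1}$. Since $h\ge1/n$, the number of blocks marked for class $i$ is at most
\[
Cn^{-\gam_i-\eps}n^{1-2(j-1)\del}\le Ch^{-1}n^{-\gam_i-2\del}\le Ch^{-1+\gam_i+2\del}.
\]
They are negligible by Lemma \ref{lem4}(ii). In a block not marked for any class, the two systems have the same arrivals. By Lemma \ref{lem1}(i), their scaled losses there differ by at most $Cx_n$. The claim follows from (P).

Let $j=1$. Mark a block for class $i$ if $\int_{\Delta_k}d_i\,dt>n^{-1-\del}$. There are at most $n^{1+\del-\gam_i-\eps}\le Ch^{-1+\gam_i+\del}$ such blocks, so they too are negligible. Call an unmarked block {\it hit} if some $d_i$ is nonzero at one of its departure times. The $d_i$ are integer valued. Hence, given $E$, $\tilde E$ and the history up to time $kh$, block $k$ is hit with probability at most $Cn^{-\del}$.

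By Lemma \ref{lem2} and the modulus of continuity, every boundary block satisfies $1\cdot\hat H(kh)\le h^{1/2}\log n$ in the unaltered system. This condition is determined by the history at time $kh$. By Lemmas \ref{lem2} and \ref{lem4}(i), it holds for $O_P(h^{-1/2}\log n)$ blocks. Lenglart's inequality then bounds the number of hit boundary blocks by $O_P(n^{-\del}h^{-1/2}\log n)$. So the hit blocks are negligible.

In any remaining boundary block, the two systems receive the same number of arrivals of each class between consecutive departures. The order of these arrivals is immaterial, as all servers are busy. Thus Lemma \ref{lem1}(i) applies from the first departure of the block to the last. The two leftover intervals have length at most $Cn^{-1}\log n$, and carry scaled losses of at most $Cx_n$. Again the claim follows from (P).

We have shown that the original and rescheduled systems have asymptotically equal $(\hat E^n,\hat R^n)$ under $\PP^0$. By the proof of Theorem \ref{th1}(i), every subsequence has a further one along which the former satisfies \eqref{ref}. The latter then satisfies \eqref{ref} with the same $p$, and Lemma \ref{lem3} gives the result. \qed

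\pf{Proof of Theorem \ref{th2}(ii)} Call a field {\it simple} if it has the form
\[
p(t,A,U)=\be_{f(t,\kappa)},\qquad\kappa=(\kappa_1(A_1,U),\kappa_2(A_2),\ldots,\kappa_N(A_N)),
\]
where the $\kappa_i$ are Borel with finite ranges, and $f(\cdot,c)$ is a step function for each $c$.

{\it Step 1: Reduction to simple fields.} With $L$ as in \eqref{free}, consider the finite measure $\EE^0\int1_{\{(t,A,U)\in\cdot\}}dL(t)$. Under it, take conditional expectations of $p$ with respect to increasing finite product partitions, in the variables $t,(A_1,U),A_2,\ldots,A_N$, that generate the Borel sets. Use dyadic intervals in the variable $t$. These $\mathbb S$-valued fields converge to $p$ in $L^1$.

Given one of them, refine the time partition into short intervals $\Delta$. On each resulting cell, independently, replace its value by a random vertex of $\mathbb S$ having that mean. By Doob's inequality, the mean square of the maximal change in $\int_0^\cdot p\,dL$ is at most $C\EE^0\sum_\Delta L(\Delta)^2$, which vanishes with the mesh. Some deterministic choice of vertices does at least as well. Hence there are simple fields $p_l$ with $\|\int_0^\cdot(p_l-p)dL\|_T\to0$ in probability.

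It suffices to establish \eqref{ref}, with the stated bounds on the rescheduling, for each simple field. The general case then follows by letting $l=l_n\to\infty$ slowly and applying Lemma \ref{lem3}.

{\it Step 2: The rescheduling.} Let $p$ be simple. Make $U$ private to class $1$, and evaluate $\kappa$ at $(A^n,U)$. Class $i$ knows its own $\kappa_i$ but not the others. The idea is to let the classes run through all candidate values of $\kappa$, in such a way that the buffers can overflow only at the true one.

Take $\del=\min(\eps,1)/4$ and $h\sim n^{-1+\del}$, and let $\calK_i$ be given by Lemma \ref{lem4}(iii) with parameter $\del$. Divide each block into {\it slots} of length $2\tau$, where $m:=n\tau\sim n^{\del/4}$. Label the slots cyclically by the elements $c=(c_i)$ of the product of the ranges of the $\kappa_i$. Put
\[
\bar\la=\sum_i\la_i,\qquad\la_*=\min_i\la_i,\qquad a=\frac{\la_*}{4\bar\la},\qquad\eta=\frac{a\la_*}{2N\bar\la}.
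\]
We set $\tilde E_i(t)=E_i(t+\ell_i(t))$, where the lead $\ell_i$ vanishes outside the blocks of $\calK_i$. In a slot $(s,s+2\tau]$ with label $c$, lying in a block $k\in\calK_i$, let $a_i=a(1+1_{\{\kappa_i=c_i\}})$ and
\[
\ell_i(s+u)=\begin{cases}
a_iu,&0\le u<\tau,\\
\big(a_i\tau+\eta\tau1_{\{i=f(kh,c)\}}-(u-\tau)\big)^+,&\tau\le u\le2\tau.
\end{cases}
\]
Thus each class runs slightly ahead of schedule, and gains twice as fast if the label agrees with its $\kappa_i$. At the midpoint, class $f(kh,c)$ sends a batch. Each class then waits until it is back on schedule. The map $t\mapsto t+\ell_i(t)$ is nondecreasing and right-continuous, and $\ell_i$ vanishes at the ends of the slots since $2a+\eta<1$. So this is a rescheduling.

It moves $O_P(nh|\calK_i|)=O_P(n^{1-\gam_i+2\del})$ class-$i$ customers, each by at most $\tau$. The bounds in the theorem therefore hold w.h.p. We enforce them surely by leaving class $i$ unaltered when one of its bounds fails. Lemma \ref{lem2} applies with $x_n=Cmn^{-1/2}=o(h^{1/2})$.

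By \eqref{sa} and the modulus of continuity, w.h.p.\ and uniformly in $s<t$, the increments of $\tilde E_i$ and $D_i$ over $(s,t]$ equal those of $n\la_i(\iota+\ell_i)$ and $n\la_i\iota$, respectively, up to an error $o(m)(1+(t-s)/\tau)$. We work on this event, and write $S=n\sum_i\la_i\ell_i$.

{\it Step 3: The queues are balanced, except just after a batch.} Up to the above error, the expression in braces in \eqref{ssc} is
\[
N^{-1}S[s,t]-n\la_j(\iota+\ell_j)(s,t].
\]
Between midpoints, its slope in $t$ is at most $-n\la_*/N$. Indeed, if class $j$ is not waiting, the slope is at most $n(2a\bar\la/N-\la_j)$. If class $j$ is waiting, no lead is increasing, and the slope is at most $-n\la_j/N$. Each midpoint in $[s,t]$ adds at most $\eta\bar\la m/N$.

Call $t$ {\it regular} if it is not in $[\theta,\theta+a\tau]$ for any midpoint $\theta$. For regular $t$, the interval $[s,t]$ contains at most $(t-s)/(a\tau)$ midpoints. The displayed expression is then at most $-n\la_*(t-s)/(2N)$, which absorbs the error up to $o(m)$. Hence $\max_jF_j(t)\le o(m)$. Since $\sum_jF_j=0$,
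\begin{equation}\label{even}
H_i(t)\ge N^{-1}1\cdot H(t)-o(m)\qquad\text{for all $i$ and all regular $t$}.
\end{equation}
The same holds for left limits at midpoints.

{\it Step 4: Only the designated class loses customers.} Consider a block $k\in\calB\cap\bigcap_i\calK_i$. Call a midpoint {\it matching} if its slot has the label $\kappa$. Matching midpoints recur every $C\tau$ time units, and at each of them $S\ge(2a\bar\la+\eta\la_*)m$. Let $t$ be a time in the block after the first matching midpoint. Apply \eqref{bal} from the preceding matching midpoint, where $H\ge0$, to obtain
\[
1\cdot H(t)\ge(2a\bar\la+\eta\la_*)m-S(t)-o(m).
\]
We combine this with \eqref{even}, recalling that all servers are busy.
\begin{itemize}
\item On $(\theta,\theta+a\tau]$, for $\theta$ a midpoint, there are no arrivals.
\item At a regular time, $S\le2a\bar\la m$. So $H_i\ge\eta\la_*m/N-o(m)>0$ for all $i$, and there is no loss.
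\item At a midpoint $\theta$ that is not matching, $S(\theta-)\le(2a\bar\la-a\la_*)m$. So $H_i(\theta-)\ge a\la_*m/N=2\eta\bar\la m$. At most $\eta\bar\la m+o(m)$ customers arrive at $\theta$, and there is no loss.
\item At a matching midpoint $\theta$, $H_i(\theta-)\ge\eta\la_*m/N-o(m)$. Every class other than $f(kh,\kappa)$ brings $o(m)$ customers at $\theta$, and loses none.
\end{itemize}
The scaled losses up to the first matching midpoint are at most $Cx_n$, by Lemma \ref{lem2}. Therefore
\[
\|\hat R^n(\Delta_k)-L^n(\Delta_k)\be_{f(kh,\kappa)}\|\le Cx_n.
\]
The complement of $\bigcap_i\calK_i$ is negligible, and so are the boundedly many blocks in which $f$ has a step. By (P) and Lemma \ref{lem4}(i),
\[
\Big\|\hat R^n-\int_0^\cdot p(s,A^n,U)dL^n(s)\Big\|_T=o_P(1).
\]
The law of $(A^n,U,B^n)$ does not depend on $n$, and the integral is Lipschitz in the independent variable $1\cdot\hat H^n(0)$. This gives \eqref{ref}. \qed

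\pf{Proof of Theorem \ref{th2}(iii)} Keep $h,\tau,m$ and $\calK_i$ as above. Divide each block of $\calK_i$ into intervals $(s,s+\tau]$, and delay the class-$i$ arrivals of each interval to its right end, as is done for class $1$ in \cite{AS2}. The cost is bounded as before.

In a block of $\calK_i\cap\calB$, compare $H$ with a system $H'$ started from $H'(s)=0$. There are no class-$i$ arrivals in $(s,s+\tau)$. On this interval, \eqref{bal} and \eqref{ssc} give $1\cdot H'(t)\ge n\la_i(t-s)-o(m)$ and $\max_jF'_j(t)\le o(m)$. By the monotonicity in Lemma \ref{lem1}(i),
\[
H_j(t)\ge n\la_i(t-s)/N-o(m),\qquad t\in(s,s+\tau).
\]
If $s$ is not the left end of the block, the same bound for the preceding interval gives, for $j\ne i$,
\[
H_j(t)\ge\la_im/N-n\la_j(t-s)-o(m),\qquad t\in[s,s+\tau).
\]
This also applies with $t=s$ at the right end of the block. The larger of the two bounds is at least $c_0m$. So after the first interval of the block, only class $i$ loses customers. By (P), \eqref{ref} holds with $p\equiv\be_i$, and Lemma \ref{lem3} applies. \qed

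\pf{Proof of Theorem \ref{th1}(ii) and (iii)} For (ii), apply Theorem \ref{th2}(ii) to renewal arrivals with gamma interarrival times of variance $\sig_i^2$, taken deterministic when $\sig_i=0$. If all $\sig_i=0$ and $p$ depends on time only, then $\kappa$ can be taken constant, and each $\calK_i$ consists of all blocks. The rescheduling is then deterministic, which gives the remaining half of (iii). \qed

\end{document}
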